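\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textsc{A Second Flow-Limit of Reflect-Reflect-Relax: Renormalization, Traps, and the Douglas--Rachford Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Reflect--Reflect--Relax (RRR) algorithm is often studied through its flow limit as the relaxation parameter $\beta$ tends to $0$. We ask whether it has another flow limit at the Douglas--Rachford value $\beta=1$, where the steps are not small. For sign constraints, an affine subspace of small relative dimension and a random start, the answer is yes. In the time $|1-\beta|k$, RRR follows the \emph{projected gradient flow of the squared gap} on the linear programming relaxation, downhill if $\beta<1$ and uphill if $\beta>1$.

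For instances with many replicas we also determine the infinite-time behavior. Iteration counts diverge like $1/(1-\beta)$. RRR finds an exact solution if the flow ends at one, and never finds one if the flow ends at a fractional local minimum of the gap. A nondegenerate minimum becomes a stable trap at $\beta_c=1-\tan^2\theta$, where $\theta$ is a principal angle. We construct feasible instances that are solved with probability tending to one for every $\beta\le1/2$, and with arbitrarily small probability for every $\beta\in(34/35,1)$.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 37N40; Secondary 90C26, 65K10, 47H09.

\noindent{\bfseries Keywords:} Reflect-Reflect-Relax, Douglas--Rachford, flow limit, binary feasibility, projected gradient flow, dither

\section{Introduction}

RRR searches for a point of $A\cap B$ by the iteration
\begin{equation}\label{eq:rrr}
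x_{k+1}=x_k+\beta v(x_k),\qquad v(x)=P_B(2P_Ax-x)-P_Ax .
\end{equation}
It is an effective heuristic for discrete constraints \cite{Elser}, and for $\beta=1$ it is the Douglas--Rachford algorithm. Following Elser, Krishan Lal \cite{KL} studies the limit $\beta\downarrow0$, in which $\beta k$ is the natural time and iteration counts grow like $1/\beta$. That paper also reports a deterioration as $\beta\uparrow1$. It proposes a heuristic percolation model for this ``$\beta$-catastrophe'' and conjectures a transition at some $\beta_c\in(0,1)$ \cite[Section~4.4]{KL}. Local theory does not detect the effect. For sign constraints and a subspace, RRR converges near a solution for all $\beta\in(0,2)$, and $\beta=1$ is the fastest choice \cite[Proposition~7]{LB}.

This suggests a question which, to our knowledge, has not been asked: \emph{does RRR have a second flow limit as $\beta\to1$?} There is no visible small step, and the signs keep flipping. We show that their averages nevertheless slow down. Let $A$ be the vertex set of a box $C$, scaled to lie on the unit sphere, and let $B$ be affine. In the regime described below, the gap $\|v(x_k)\|$ is close to $(1-\|p\|^2)^{1/2}$, where $p$ solves
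\begin{equation}\label{eq:flow}
\dot p\in\pm p-N_K(p),\qquad K:=C\cap B,\qquad \pm=\sgn(1-\beta),
\end{equation}
in the time $s=|1-\beta|k$. Here $N_K$ is the normal cone.

Several ingredients have precedents. Each coordinate of \eqref{eq:rrr} is a first-order sigma-delta modulator, whose link with circle rotations is classical \cite{Gray}. Related arithmetic governs Douglas--Rachford for a hyperplane and a doubleton \cite{BDL}. That uniform dither turns a quantizer into a piecewise linear map on average goes back to \cite{Schuchman,ZS}. Maximizing the norm over $K$ is a classical reformulation of binary feasibility \cite{Rag}, and underlies PhaseLamp \cite{DTL}. Our passage to continuous time is in the spirit of the nonlinear product formulas of \cite{BP}. Levin and Bendory \cite{LB} write RRR as gradient descent on a different function, of which the solutions are not minimizers. What we add is that RRR itself, without ever projecting onto $C$ or $K$, carries out \eqref{eq:flow}.

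\paragraph{Contributions and scope.}
\begin{enumerate}[(i)]
\item \textbf{Renormalization.} For every $\beta\in(0,2)$, randomly started RRR is, up to a small error, convex Douglas--Rachford for $(C,B)$ plus a linear force of strength $1-\beta$ (Theorem~\ref{thm:ren}).
\item \textbf{The second flow limit.} We bound the distance from \eqref{eq:flow} explicitly (Theorem~\ref{thm:flow}). Gaussian starts are covered by Corollary~\ref{cor:gauss}.
\item \textbf{Solution times.} For replicated instances, $(1-\beta)k$ at a gap threshold converges to the hitting time of the flow. If the flow ends at a local minimum of the gap, that minimum decides whether RRR ever finds a solution (Theorem~\ref{thm:main}).
\item \textbf{A catastrophe strictly below one.} We compute the stability threshold of a trap (Theorem~\ref{thm:angle}) and prove a transition from success to failure inside $(0,1)$ (Theorem~\ref{thm:cat}).
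\end{enumerate}
The estimates are informative when $\dim B$ is much smaller than the number of signs, as with replicated variables or heavy oversampling. We make no claim outside this regime. We also do not decide the conjecture of \cite{KL} as stated, which concerns the strongly connected components of a digraph.

\section{Preliminaries}

\subsection{RRR with sign constraints}
Let $r\in(0,\infty)^m$ with $\|r\|=1$, and put
\[
A=\prod_i\{-r_i,r_i\},\qquad C=\prod_i[-r_i,r_i],\qquad C^\circ=\prod_i[-r_i,r_i).
\]
We take $(P_Ax)_i=r_i\sgn x_i$ with $\sgn0=1$. Throughout, $B$ is an affine subspace of dimension $d\ge1$ that meets the interior of $C$. Every nonzero linear subspace qualifies. Let $P$ be the orthogonal projector onto $L=B-B$, let $Q=\Id-P$, and let $\Pi$ be the orthogonal projector onto the linear span of $B$. For $\beta\in(0,2)$ write
\[
\kappa=1-\beta,\qquad a_k=P_Ax_k,\qquad b_k=P_B(2a_k-x_k),\qquad g(x_k)=\|b_k-a_k\|.
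\]
As in \cite{KL}, $k^*_\delta=\inf\{k:g(x_k)\le\delta\}$. We say that RRR \emph{finds a solution} if $a_k\in B$ for some $k$. It \emph{terminates at} $y\in A\cap B$ if $a_k=y$ for all large $k$. In that case $v(x_k)=P(y-x_k)$ tends to $0$ geometrically and $x_k$ converges.

\subsection{The convex relaxation}
Let $\zeta=\alpha+\nu$ be any decomposition, let $\zeta'=\nu+P_B(\alpha-\nu)$, and let $p\in B$. Then $\zeta'-p=Q\nu+P(\alpha-p)$, and therefore
\begin{align}
\|\zeta'-\zeta\|^2&=\|P\nu\|^2+\|Q(\alpha-p)\|^2=\|P_B\zeta-\alpha\|^2,\label{eq:id1}\\
\|\zeta'-p\|^2&=\|\zeta-p\|^2-\|\zeta'-\zeta\|^2-2\ip{\nu}{\alpha-p}.\label{eq:id2}
\end{align}
The choice $\alpha=P_C\zeta$ defines the convex Douglas--Rachford map $T\zeta=\zeta'$. It is nonexpansive, being the average of $\Id$ and a composition of two convex reflectors. With $D(\zeta)=\|T\zeta-\zeta\|$ we obtain
\begin{equation}\label{eq:fejer}
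\|T\zeta-p\|^2\le\|\zeta-p\|^2-D(\zeta)^2\quad(p\in K),\qquad \dist(P_B\zeta,C)\le D(\zeta).
\end{equation}
We use constants $H\ge1$ and $\varepsilon\ge0$ such that
\begin{equation}\label{eq:hoff}
\dist(b,K)\le H\dist(b,C)+\varepsilon\qquad(b\in B).
\end{equation}
By Hoffman's theorem \cite{Hoffman}, each instance satisfies this with $\varepsilon=0$ and some $H$.

\begin{lemma}[Residual bound]\label{lem:res}
Let \eqref{eq:hoff} hold with $\varepsilon=0$, and put $\nu=\zeta-P_C\zeta$. Then
$\dist(\zeta,K)\le\|\nu\|+(1+H)D(\zeta)$.
Moreover, there is $H'$ such that $\dist(\zeta,K)\le H'D(\zeta)$ whenever $\dist(\zeta,K)\le1$.
\end{lemma}

\begin{proof}
For the first claim, pass from $\zeta$ to $\alpha=P_C\zeta$, then to $P_B\zeta$, then to $K$. For the second, let $C$ contain the ball of radius $c>0$ about $p^\circ\in B$. Since $\nu\in N_C(\alpha)$ and $\|\nu\|\le1$, \eqref{eq:id1} gives
\[
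c\|\nu\|\le\ip{\nu}{\alpha-p^\circ}\le2\|P\nu\|+\|Q(\alpha-p^\circ)\|\le3D(\zeta).\qedhere
\]
\end{proof}

\subsection{The gap flow}
For $p\in K$ put $\gamma(p)=(1-\|p\|^2)^{1/2}$. Its zeros are exactly the points of $A\cap B$. We call \eqref{eq:flow} the \emph{gap flow}. It is a Lipschitz perturbation of a maximal monotone inclusion, so it has a unique locally Lipschitz solution from each point of $K$ \cite{Brezis}.

Write $\dot p=\pm p-n$ with $n\in N_K(p)$. For almost every $s$, the function $t\mapsto\ip{n(s)}{p(t)}$ is differentiable and maximal at $t=s$, so $n\perp\dot p$. Hence
\begin{equation}\label{eq:speed}
\|\dot p\|^2+\|n\|^2\le1,\qquad \frac{d}{ds}\gamma(p)^2=\mp2\|\dot p\|^2 .
\end{equation}
If $p^*$ is a local minimizer of $\gamma$ on $K$, expanding $\|p^*+tu\|^2$ shows that $\ip{p^*}{u}<0$ for every nonzero feasible direction $u$. These directions, with $0$, form a closed cone. Thus there is $c_*\in(0,1]$ with
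\begin{equation}\label{eq:sharp}
\ip{p^*}{p-p^*}\le-c_*\|p-p^*\|\qquad(p\in K).
\end{equation}

\subsection{Replicas and random starts}
Replication with a consensus constraint is the device of divide and concur \cite{GE}. Let $Jz=N^{-1/2}(z,\dots,z)\in\R^{mN}$. The \emph{$N$-replica instance} has magnitudes $Jr$ and affine set $JB$. Its solution set is $J(A\cap B)$, its polytope is $JK$, and \eqref{eq:hoff} holds with the same constants.

A \emph{window start with center $\zeta_0$} is
\[
x_0=\beta(\zeta_0+e_0),\qquad e_0\text{ uniform on }C^\circ .
\]
Wide Gaussian starts are almost exactly mixtures of window starts.

\begin{lemma}[Gaussians as mixtures of windows]\label{lem:gauss}
Let $\sigma\ge1$ and let $U$ be uniform on $[-1,1)$. There is a random variable $Z$, independent of $U$, such that the law of $Z+U$ is within $6e^{-\pi^2\sigma^2/2}$ of $\mathcal N(0,\sigma^2)$ in total variation.
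\end{lemma}

\begin{proof}
Let $\phi$ be the Gaussian density, and put
\[
\Theta(x)=\sum_{j\in\mathbb Z}\phi(x+2j),\qquad G(x)=2\sum_{j\ge0}\phi(x+1+2j).
\]
The function $-G'(|x|)$ is nonnegative and has mass $2G(0)=2\Theta(1)$. By telescoping, its convolution with the density of $U$ equals $\phi(x)$ for $|x|\ge1$, and $\phi(x)+\Theta(1)-\Theta(x)$ for $|x|\le1$. Poisson summation gives $|\Theta-\frac12|\le2e^{-\pi^2\sigma^2/2}$. After normalizing the mass, the $L^1$ error is at most $12e^{-\pi^2\sigma^2/2}$.
\end{proof}

\section{Main Results}

\subsection{Renormalization}
We follow the center of the window instead of the iterate. Define
\begin{equation}\label{eq:center}
\alpha_k=P_C\zeta_k,\quad \zeta_{k+1}=\zeta_k-\alpha_k+b_k,\quad e_k=\frac{x_k}{\beta}-\zeta_k,\quad \eta_n=\max_{k\le n}\|\Pi e_k\|,
\end{equation}
where $b_k$ comes from the actual RRR orbit. The \emph{renormalized map} is
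\[
F_\beta=T+\kappa P .
\]

\begin{theorem}[RRR as perturbed convex splitting]\label{thm:ren}
Let $\beta\in(0,2)$ and use a window start.
\begin{enumerate}[(i)]
\item For all $k$ we have $e_k\in C^\circ$, $a_k-\alpha_k=e_k-e_{k+1}$, and
\begin{equation}\label{eq:pseudo}
\zeta_{k+1}=F_\beta\zeta_k+f_k,\qquad f_k\in L,\quad\|f_k\|\le4\eta_{k+1}.
\end{equation}
For every $p\in K$,
\begin{equation}\label{eq:obs}
\begin{aligned}
\|b_k-p\|&\le2\|\zeta_k-p\|+|\kappa|+4\eta_{k+1},\\
|g(x_k)-\gamma(p)|&\le\|b_k-p\|+\bigl(2\|\zeta_k-p\|+4\eta_{k+1}\bigr)^{1/2}.
\end{aligned}
\end{equation}
\item There is an absolute constant $c_0$ such that for each $n\ge1$, with probability at least $1-1/m$,
\[
\eta_n\le c_0\,r_{\max}\sqrt{dn\log\bigl(mn(2+\|\zeta_0\|)\bigr)} .
\]
\item In the $N$-replica instance let $\zeta_0=Jz_0$, and put $\bar\eta=\sup_k\|J^\top e_k\|\ge\sup_n\eta_n$. Then $\zeta_k=Jz_k$, and in the original space
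\[
z_{k+1}=F_\beta z_k+f_k,\quad f_k\in L,\quad\|f_k\|\le4\bar\eta,\qquad\|J^\top a_k-P_Cz_k\|\le2\bar\eta .
\]
Moreover, $\mathbb P(\bar\eta>t)\le2me^{-Nt^2/8}$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (windows are preserved).}
Subtracting \eqref{eq:center} from \eqref{eq:rrr} divided by $\beta$ gives $e_{k+1}=e_k+\alpha_k-a_k$. Suppose $e_k\in C^\circ$ and consider one coordinate, omitting indices. If $\zeta\ge r$ then $\zeta+e\ge0$, and if $\zeta\le-r$ then $\zeta+e<0$. In both cases $a=\alpha$ and $e$ does not change. If $|\zeta|<r$, then $t=\zeta+e\in(-2r,2r)$, and the new value of $e$ is $t-r\sgn t\in[-r,r)$.

Thus $e_k\in C^\circ$ for all $k$. Let $[\,\cdot\,]$ denote reduction into $C^\circ$ modulo $\prod_i2r_i\mathbb Z$. Every point of $A$ is congruent to $r$, so
\begin{equation}\label{eq:phase}
e_k=[e_0+\Gamma_k+kr],\qquad\Gamma_k=\sum_{j<k}\alpha_j .
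\end{equation}

\emph{Step 2 (the recursion).}
Substituting $x_k=\beta(\zeta_k+e_k)$ and $a_k=\alpha_k+e_k-e_{k+1}$ gives
\[
b_k=P_B(2\alpha_k-\zeta_k)+\kappa P\zeta_k+f_k,\qquad f_k=(2-\beta)Pe_k-2Pe_{k+1}.
\]
This proves \eqref{eq:pseudo}. It also proves the first line of \eqref{eq:obs}, because $P_B(2P_C-\Id)$ is nonexpansive and fixes $p$. The second line follows from
\[
\|p-a_k\|^2=\gamma(p)^2+2\ip{p}{p-\alpha_k}+2\ip{p}{e_{k+1}-e_k}.
\]

\emph{Step 3 (the general error bound).}
The vector $\Gamma_k$ depends on $e_0$ only through $b_0,\dots,b_{k-1}$, so we take a union bound over these. From $Px_{j+1}=\kappa Px_j+\beta Pa_j$ we get $\|b_j\|\le R:=2\|\zeta_0\|+2n+5$ for $j<n$. Put $t_0=m^{-3/2}$. Choose a $t_0/n^2$-net of $\{b\in B:\|b\|\le R\}$ with at most $(3Rn^2/t_0)^d$ points. Each sequence of $n$ net points defines vectors $\Gamma'_k$ through \eqref{eq:center}. Since $P_C$ and $\Id-P_C$ are nonexpansive, one such sequence has $\|\Gamma_k-\Gamma'_k\|\le t_0$ for all $k\le n$.

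For a fixed sequence and a fixed $k$, the vector $e'=[e_0+\Gamma'_k+kr]$ is uniform on $C^\circ$. Hence $\E\exp\ip{u}{e'}\le\exp(r_{\max}^2\|u\|^2/6)$. Averaging over $u\sim\mathcal N(0,2\Pi/r_{\max}^2)$ gives
\[
\E\exp\bigl(\|\Pi e'\|^2/r_{\max}^2\bigr)\le3^{(d+1)/2}.
\]
Let $W=\sum_ir_i^2\,\mathbf 1\{r_i-|e'_i|\le t_0\}$. Its summands are independent and at most $r_{\max}^2$, and $\E W\le t_0\sqrt m\le r_{\max}^2$. Hence $\E\exp(W/r_{\max}^2)\le\exp(2)$.

If $\|\Gamma_k-\Gamma'_k\|\le t_0$, only the coordinates counted in $W$ can wrap around in \eqref{eq:phase}. In that case
$\|\Pi e_k\|\le\|\Pi e'\|+t_0+2\sqrt W$.
Markov's inequality and a union bound over at most $(n+1)(3Rn^2/t_0)^{dn}$ choices prove (ii).

\emph{Step 4 (replicas).}
The projections onto the replicated box and affine set intertwine with $J$, and $b_k\in JB$. This gives the recursion for $z_k$. By \eqref{eq:phase},
\[
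(J^\top e_k)_i=\frac{r_i}{N}\sum_{l=1}^N\psi(u_{il}+t_{k,i}).
\]
Here the $u_{il}$ are independent and uniform on $[-1,1)$, the shift $t_{k,i}$ does not depend on $l$, and $\psi$ is the $2$-periodic extension of the identity on $[-1,1)$. Every translate of $\psi$ has mean zero and variation at most $4$ on $[-1,1)$. Integration by parts (Koksma's inequality) bounds the modulus of the right side by $4r_i\Delta_i$, for all shifts at once. Here $\Delta_i$ is the uniform distance between the empirical and true distribution functions of $(u_{il})_l$. Thus $\bar\eta\le4\max_i\Delta_i$. Finally, $\mathbb P(\Delta_i>t)\le2e^{-2Nt^2}$ by \cite{Massart}.
\end{proof}

At $\beta=1$ the map $F_\beta=T$ fixes every point of $K$. For $z_0\in K$ we then have $\|z_k-z_0\|\le4k\bar\eta$, so Douglas--Rachford makes no macroscopic progress in $o(\sqrt N)$ iterations.

\subsection{Approximation by the gap flow}
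Near $\beta=1$, the map $T$ holds the center close to $K$ while the small force $\kappa P$ moves it.

\begin{theorem}[Second flow limit, quantitative form]\label{thm:flow}
Use a window start, assume \eqref{eq:hoff}, and let $h=|1-\beta|>0$. Let $p(\cdot)$ be any solution of \eqref{eq:flow}. Then for all $j,k\ge0$ with $kh\le S$,
\[
\|\zeta_{j+k}-p(kh)\|\le e^S\Bigl(\|\zeta_j-p(0)\|+\sqrt{S(6H^2h+2\varepsilon)}+\frac{4S\eta_{j+k}}{h}+\frac{Sh}{2}\Bigr).
\]
\end{theorem}

\begin{proof}
Only \eqref{eq:pseudo} is used, so we may take $j=0$. Let $\eta$ be the value of $\eta_k$ at the final index.

\emph{Step 1 (sampling the flow).}
Put $p_k=p(kh)$. Since $\dot p\in L$, we have $\dot p=\pm Pp-Pn$ and $Pn\in N_K(p)$. Let $n_k\in L$ be the mean of $Pn$ over $[kh,(k+1)h]$. By \eqref{eq:speed}, $\|n_k\|\le1$ and
\[
\|p_{k+1}-p_k-\kappa Pp_k+hn_k\|\le h^2/2,\qquad\ip{n_k}{q-p_k}\le h/2\quad(q\in K).
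\]
Write $D=D(\zeta_k)$. By \eqref{eq:fejer} and \eqref{eq:hoff},
\[
\ip{n_k}{T\zeta_k-p_k}\le D+\ip{n_k}{P_B\zeta_k-p_k}\le(H+1)D+\varepsilon+h/2 .
\]

\emph{Step 2 (absorbing the normal force).}
Put $E_k=\|\zeta_k-p_k\|$ and $c=h(6H^2h+2\varepsilon)$. Using \eqref{eq:fejer} and maximizing over $D$,
\[
\|T\zeta_k-p_k+hn_k\|^2\le E_k^2-D^2+2h(H+1)D+2h\varepsilon+2h^2\le E_k^2+c .
\]
Therefore $E_{k+1}\le(1+h)(E_k^2+c)^{1/2}+4\eta+h^2/2$. For $X,Y\ge0$ we have $((X+Y)^2+c)^{1/2}\le X+(Y^2+c)^{1/2}$. Induction now yields
\[
E_k\le(1+h)^k\bigl(E_0+\sqrt{kc}+k(4\eta+h^2/2)\bigr).\qedhere
\]
\end{proof}

\begin{remark}[Exact replicas are not required]
Consider the equations $|\ip{w_i}{u}|=\rho_i$, $i\le m$, for $u\in\R^d$ with $d$ fixed. Let the pairs $(w_i,\rho_i)$ be i.i.d.\ with all moments finite, $\rho_i>0$, $\E w_iw_i^\top=\Id$ and $\E\rho_i^2=1$. Put $r=\rho/\|\rho\|$, and let $B$ be the range of $b(u)=(\ip{w_i}{u})_i/\|\rho\|$.

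Almost surely, $b$ is asymptotically isometric, and the convex functions $\dist(b(u),C)$ converge locally uniformly. They all vanish on the zero set $K_\infty$ of their limit, which is compact and convex. For large $m$ they are bounded below on $\{\dist(u,K_\infty)=\varepsilon/2\}$, and by convexity they grow at least linearly beyond it. Hence for each $\varepsilon>0$, \eqref{eq:hoff} holds for large $m$ with $H$ independent of $m$. Also $r_{\max}^2=m^{-1+o(1)}$. If $\zeta_0=p(0)\in K$ and $h=m^{-c}$ with $0<c<1/3$, Theorems~\ref{thm:ren}(ii) and~\ref{thm:flow} show that the error tends to $0$ in probability.
\end{remark}

\subsection{Capture and hitting times}
We next pass from convergence of averages to exact termination. For $y\in A$ and $\alpha\in C$ we will use
\begin{equation}\label{eq:corner}
\ip{y}{y-\alpha}=\sum_ir_i|y_i-\alpha_i|\ge r_{\min}\|y-\alpha\|.
\end{equation}

\begin{lemma}[Exact capture]\label{lem:cap}
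In the setting of Theorem~\ref{thm:ren}(iii), let $\beta\in(0,1)$, $y\in A\cap B$ and $\bar\eta\le\beta\kappa r_{\min}/32$.
\begin{enumerate}[(i)]
\item If $\|z_k-y/\beta\|\le r_{\min}/4$ for some $k$, then $P_Cz_k\to y$.
\item If $P_Cz_k\to y$, then RRR terminates at $Jy$.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $+$ denotes the next iterate.

(i) Put $\chi=P_Cz-y$, $U=P(z-y/\beta)$ and $W=Q(z-y/\beta)$. The recursion reads
\[
U^+=\kappa U+P\chi+f,\qquad W^+=W-Q\chi .
\]
With $t=\|P\chi\|$ and $u=\max\{0,\|U\|-4\bar\eta/\beta\}$, we get $u^+\le\kappa u+t$. The projection inequality and \eqref{eq:corner} give
\[
\ip{U+W}{\chi}=\ip{z-y}{\chi}-\frac\kappa\beta\ip{y}{\chi}\ge\|\chi\|^2+\frac\kappa\beta r_{\min}\|\chi\|.
\]
By the bound on $\bar\eta$, it follows that
\[
\|W^+\|^2\le\|W\|^2-2t^2+2ut-\frac\kappa\beta r_{\min}\|\chi\|.
\]
Let $V=\|W\|^2+u^2$. Maximizing over $u$ in the second inequality below,
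\[
V^+-V\le-(1-\kappa^2)u^2+2(1+\kappa)ut-t^2-\frac\kappa\beta r_{\min}\|\chi\|
\le\frac\kappa\beta\|\chi\|\bigl(2\|\chi\|-r_{\min}\bigr).
\]
Since $P_C(y/\beta)=y$, we have $\|\chi\|\le\|z-y/\beta\|\le\sqrt V+r_{\min}/8$. Hence $\sqrt V\le r_{\min}/4$ persists, and $V$ decreases by at least $\kappa r_{\min}\|\chi\|/(4\beta)$ at each step. Thus $\chi\to0$.

(ii) Put $\Delta=a-Jy$. For large $k$ we have $\|J^\top\Delta\|\le\kappa r_{\min}/2$. Since $J^\top a\in C$, \eqref{eq:corner} gives $\|\Delta\|^2=2\ip{y}{y-J^\top a}\ge2r_{\min}\|J^\top\Delta\|$. As $b$ lies in the range of $J$,
\[
g(x)^2\ge\|\Delta\|^2-\|J^\top\Delta\|^2\ge(1-\kappa/4)\|\Delta\|^2 .
\]
Moreover $\ip{x}{\Delta}\ge0$ and $\ip{a}{\Delta}=\|\Delta\|^2/2$. Identity \eqref{eq:id2}, applied to $x=a+(x-a)$, now yields
\begin{align*}
\|x^+-Jy\|^2&=\|x-Jy\|^2-\beta(2-\beta)g(x)^2-2\beta\ip{x-a}{\Delta}\\
&\le\|x-Jy\|^2-\tfrac12\beta\kappa\|\Delta\|^2 .
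\end{align*}
So $\Delta\to0$. Since $\Delta$ takes finitely many values, it is eventually $0$.
\end{proof}

\begin{theorem}[Flow limit, solution time, and trapping]\label{thm:main}
Fix an instance and $p_0\in K$. Run RRR on the $N$-replica instance from the window start with center $Jp_0$. Let $\beta\to1$ from one side, with $N(1-\beta)^2\to\infty$. Let $p(\cdot)$ solve \eqref{eq:flow} from $p_0$.
\begin{enumerate}[(i)]
\item For each $S>0$, in probability,
\[
\max_{|\kappa|k\le S}\Bigl(\|b_k-Jp(|\kappa|k)\|+\bigl|g(x_k)-\gamma(p(|\kappa|k))\bigr|\Bigr)\to0 .
\]
\end{enumerate}
For $\beta\uparrow1$ the following also hold.
\begin{enumerate}[(i),start=2]
\item If $\lim_{s\to\infty}\gamma(p(s))<\delta<\gamma(p_0)$, then in probability
\[
(1-\beta)k^*_\delta\to S_\delta:=\inf\{s:\gamma(p(s))\le\delta\}\in(0,\infty).
\]
\item If $p(s)\to y\in A\cap B$, then RRR terminates at $Jy$ with probability tending to one.
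\item Let $p(s)\to p^*$, a local minimizer of $\gamma$ with $\gamma(p^*)>\delta>0$. Then with probability tending to one, $k^*_\delta=\infty$ and RRR never finds a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ren}(iii), $\bar\eta/|\kappa|\to0$ in probability. Theorem~\ref{thm:flow} with $\varepsilon=0$ gives
\begin{equation}\label{eq:conv}
\max_{|\kappa|k\le S}\|z_k-p(|\kappa|k)\|\to0\quad\text{in probability}.
\end{equation}
Together with \eqref{eq:obs}, this proves (i).

(ii) By \eqref{eq:speed}, $\gamma(p(s))$ is nonincreasing. If it equaled $\delta$ on an interval, $p$ would be stationary there, and hence forever by uniqueness. So it crosses $\delta$ at a single time, and (i) applies.

(iii) Choose $S$ with $\|p(S)-y\|\le r_{\min}/8$. By \eqref{eq:conv}, with probability tending to one Lemma~\ref{lem:cap} applies at $k=\lfloor S/\kappa\rfloor$.

(iv) Fix $0<\rho\le c_*/4$. We claim that the ball of radius $\rho$ about $p^*$ is forward invariant when $\kappa$ is small and $\bar\eta\le c_*\kappa/16$. Let $X=\|z-p^*\|\le\rho$, $D=D(z)$ and $w=\kappa Pz+f$, so that $\|w\|\le3\kappa$. Apply \eqref{eq:sharp} at $P_Kz$ and use Lemma~\ref{lem:res} to get
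\[
\ip{P(z-p^*)}{p^*}\le-c_*X+2\dist(z,K)\le-c_*X+2H'D .
\]
Hence
\[
\ip{z-p^*}{w}\le\kappa(X^2-c_*X+2H'D)+4\bar\eta X\le-\tfrac12c_*\kappa X+2\kappa H'D.
\]
Since $z^+=Tz+w$, \eqref{eq:fejer} gives
\[
\|z^+-p^*\|^2\le X^2-c_*\kappa X-D^2+(4H'+6)\kappa D+9\kappa^2\le X^2-c_*\kappa X+c_1\kappa^2,
\]
where $c_1=(2H'+3)^2+9$. The right side is convex in $X$. For small $\kappa$ it is at most $\rho^2$ at both $X=0$ and $X=\rho$, which proves the claim.

By \eqref{eq:conv} and the claim, with probability tending to one every $z_k$ lies within $\rho$ of a point of $K$ at which $\gamma\ge\gamma(p^*)$. For small $\rho$, \eqref{eq:obs} gives $g(x_k)>\delta$ for all $k$. Also $\|J^\top a_k\|\le\|p^*\|+\rho+2\bar\eta<1$, so $a_k\notin JB$.
\end{proof}

The limiting equation is not special to window starts.

\begin{corollary}[Gaussian starts]\label{cor:gauss}
Fix an instance and $\mu\in\R^m$. In the $N$-replica instance let $x_0\sim\mathcal N(J\mu,4N^{-1}\log N\cdot\Id)$ and $|1-\beta|=N^{-c}$, with $0<c<1/3$. Then there are random solutions $p_N(\cdot)$ of \eqref{eq:flow} for which Theorem~\ref{thm:main}(i) holds on every range $0<s_0\le|\kappa|k\le S$.
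\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:gauss} in each coordinate, with $\sigma\ge\sqrt{\log N}$. Up to an event of probability $o(1)$, $x_0$ is a window start with an independent random center $\zeta_0$. Gaussian tails allow us to assume $\sqrt N\|\zeta_0\|_\infty=O(\log N)$, and hence $\|\zeta_0\|=O(\log N)$.

Let $p^\circ\in B\cap\operatorname{int}C$, and sum \eqref{eq:id2} with $p=Jp^\circ$ along the orbit $T^j\zeta_0$. Here $\ip{\nu}{\alpha-Jp^\circ}\ge c'N^{-1/2}\|\nu\|_1$ for a fixed $c'>0$. So at some index $j\le\log^4N$,
\[
D^2+N^{-1/2}\|\nu\|_1=O(\log^{-2}N).
\]
The map $T$ applies the same $1$-Lipschitz function to all replicas of a coordinate and then adds a common term. Their spread therefore does not increase, and $\sqrt N\|\nu\|_\infty=O(\log N)$ at the index $j$. Thus $\|\nu\|^2\le\|\nu\|_1\|\nu\|_\infty\to0$, and Lemma~\ref{lem:res} gives $\dist(T^j\zeta_0,JK)\to0$.

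Conditionally on $\zeta_0$, Theorem~\ref{thm:ren}(ii) gives $\eta_n/|\kappa|\to0$ in probability for $n=O(1/|\kappa|)$. Since $T$ is nonexpansive, \eqref{eq:pseudo} yields $\|\zeta_j-T^j\zeta_0\|=O(|\kappa|\log^5N)$. Now apply Theorem~\ref{thm:flow} from the index $j$, with $Jp_N(0)=P_{JK}\zeta_j$, and use \eqref{eq:obs}. The time shift $j|\kappa|$ tends to $0$.
\end{proof}

\section{Traps and the $\beta$-catastrophe}

We now keep $\beta\in(0,1)$ fixed and let only $N$ grow.

\subsection{Principal angles and the stability of a trap}
Principal angles give the rate of approach to a solution in \cite[Lemma~2.1]{KL}. They also determine when a nonsolution attracts.

\begin{theorem}[Stability threshold]\label{thm:angle}
Let $p^*\notin A$ be a local minimizer of $\gamma$ on $K$ at which exactly $d$ coordinates satisfy $|p^*_i|=r_i$. Let $E$ be the span of the other coordinate axes, and let $\theta$ be the smallest principal angle between $E$ and $L$. Put
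\[
\beta_c=1-\tan^2\theta\in[-\infty,1).
\]
For each $\beta\in(0,1)$, $F_\beta$ has a fixed point $z^*$ with $P_Cz^*=p^*$. It is linearly unstable if $\beta<\beta_c$ and exponentially stable if $\beta>\beta_c$. In the latter case there is $c>0$ such that, from any window start with center $Jz_0$ and $z_0$ near $z^*$, RRR finds a solution with probability at most $2me^{-cN}$.
\end{theorem}

\begin{proof}
By \eqref{eq:sharp}, $E\cap L=\{0\}$. Hence $E+L=\R^m$, and the $d$ active coordinates are linear coordinates on $L$. There is thus $\nu^*\in E^\perp$ with $P\nu^*=Pp^*$. The feasible directions form an orthant in these coordinates, so \eqref{eq:sharp} forces $\nu^*_ip^*_i>0$ for every active $i$.

It follows that $z^*=p^*+(\kappa/\beta)\nu^*$ is a fixed point, and that $F_\beta$ is affine near it with linear part $\Id-P_E+P(2P_E-\beta\Id)$. This map equals $0$ on $E\cap L^\perp$ and $\kappa\Id$ on $L\cap E^\perp$. The rest of $\R^m$ is a sum of principal planes. On a plane with angle $\vartheta\in(0,\pi/2)$, its matrix is
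\[
M=\begin{bmatrix}(2-\beta)\cos^2\vartheta&-\beta\cos\vartheta\sin\vartheta\\(2-\beta)\cos\vartheta\sin\vartheta&1-\beta\sin^2\vartheta\end{bmatrix}.
\]
We have $\det M=(2-\beta)\cos^2\vartheta$ and $0<\operatorname{tr}M<1+\det M$. So the spectral radius is less than $1$ if $\det M<1$, and greater than $1$ if $\det M>1$. This gives $\beta_c$.

In the stable case, $F_\beta$ contracts a small ball about $z^*$ in a suitable norm. If $\bar\eta$ is below a fixed constant, $z_k$ stays in this ball and $\|J^\top a_k\|<1$ for all $k$. Theorem~\ref{thm:ren}(iii) bounds the probability of the opposite event.
\end{proof}

\subsection{A transition from success to failure}
Instability of a trap does not by itself imply success. For the following family we can control both sides globally.

Let $0<\sin\theta<1/3$ and choose $r\in(0,\infty)^2$ with $2r_2/r_1=\tan\theta$. Let $B$ be the line through $y=(r_1,r_2)$ and $p^*=(0,-r_2)$. Then $A\cap B=\{y\}$ and $K=[p^*,y]$. Let $\mathcal I(\theta,\ell)$ be the product of $\ell$ copies of this instance, scaled by $\ell^{-1/2}$.

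\begin{theorem}[A catastrophe inside $(0,1)$]\label{thm:cat}
Draw $p_0$ uniformly from the polytope of $\mathcal I(\theta,\ell)$. Run RRR on $N$ replicas from the window start with center $Jp_0$, and let $N\to\infty$.
\begin{enumerate}[(i)]
\item If $0<\beta\le1-3\sin\theta$, then RRR terminates at the solution with probability tending to one. For each $\delta>0$, $k^*_\delta$ is bounded in probability.
\item If $1-\tan^2\theta<\beta<1$, then the probability that RRR ever finds the solution is at most $(1-\frac12\sin^2\theta)^\ell+o(1)$.
\end{enumerate}
\end{theorem}

The choice $\sin\theta=1/6$ gives the two ranges in the abstract.

\begin{proof}
The blocks evolve independently and RRR commutes with scaling, so let $\ell=1$. Put $q=\sin^2\theta<1/9$.

\emph{Step 1 (coordinates).}
Write $z=(r_1\tau,\,r_2(2\omega-1))$. Then $C=[-1,1]\times[0,1]$ and $B=\{\tau=\omega\}$, and $P_B$ replaces both coordinates by $(1-q)\tau+q\omega$. Let $(\bar\tau,\bar\omega)$ be the coordinates of $P_Cz$. Put $w=\omega-\tau$ and $\xi=-q(\beta w+\kappa/2)$. Theorem~\ref{thm:ren}(iii) becomes
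\begin{equation}\label{eq:planar}
\begin{gathered}
\tau^+=\kappa\tau+(1-2q)\bar\tau+2q\bar\omega+\xi+\varphi,\\
w^+=w+\bar\tau-\bar\omega,\qquad\xi^+=\xi+q\beta(\bar\omega-\bar\tau),
\end{gathered}
\end{equation}
with $|\varphi|\le4\bar\eta/r_1$. Initially $w=0$ and $\tau_0$ is uniform on $[0,1]$. Since $\bar\eta\to0$ in probability, dominated convergence lets us fix $\tau_0\ne q/2$ and assume that $\sup|\varphi|$ is as small as needed.

The inequality $w\le0$ persists. This is clear if $\bar\tau\le\bar\omega$. Otherwise $\tau>0$ and $\omega<1$, so $w^+=(\omega-\bar\omega)-(\tau-\bar\tau)\le0$. For $z\in C$ we have
\begin{equation}\label{eq:inside}
w^+=0,\qquad\tau^+=t+\kappa(t-q/2)+\varphi,\qquad t=(1-q)\tau+q\omega .
\end{equation}
Let $\mu_1,\mu_2$ be the roots of $\mu^2-(\kappa-2q)\mu+q\beta$. When $\omega\le0$, $|\tau|\le1$ and $\varphi=0$, the map on $(\tau,\xi)$ is linear with eigenvalues $1+\mu_i$. It multiplies $\xi+\mu_i\tau$ by $1+\mu_i$.

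\emph{Step 2 (escape for $\kappa\ge3\sqrt q$).}
Here $\kappa-2q>2\sqrt{q\beta}$, so both roots are positive. We show that the orbit with $\varphi=0$ reaches $\tau>1$. For $\tau_0>q/2$ this follows from \eqref{eq:inside}. For $\tau_0<q/2$ the same formula leads to $\tau<0$. While $\tau<0$ we have $\bar\omega=0$, and so $\tau^+<\xi<\xi^+$.

Suppose that $\tau$ stays negative. Then the increasing sequence $\xi$ is bounded, since otherwise $\tau^+\ge\kappa\tau-1+\xi$ would force $\tau\to\infty$. By \eqref{eq:planar}, $\tau\to0$ and then $\xi\to0$. A nonzero orbit of a linear map with both eigenvalues above $1$ cannot do this.

Hence $\tau$ returns to $[0,\infty)$, and at that time $\xi>0$. So $Z=\xi+\mu_2\tau>0$. As long as $0\le\tau\le1$, \eqref{eq:planar} and $\bar\omega\ge0$ give
\[
\tau^+\ge(1+\mu_1)\tau+Z,\qquad Z^+\ge(1+\mu_2)Z .
\]
Thus $\tau>1$ after finitely many steps. By continuity, this remains true for small $\sup|\varphi|$.

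\emph{Step 3 (termination).}
If $\tau\ge1$, then $w\le0$ gives $\tau^+\ge1+\kappa-5q/2-|\varphi|\ge1$. From then on $w^+=w+1-\bar\omega$ is nondecreasing and at most $0$. Hence $\bar\omega\to1$, that is, $P_Cz_k\to y$. Lemma~\ref{lem:cap}(ii) gives termination.

For $\varphi=0$, \eqref{eq:planar} also shows that $z_k$ converges, so $z_{k+1}-z_k+P_Cz_k\to y$. In the actual orbit this expression equals $J^\top b_k$, and $\|a_k-Jy\|^2=2\ip{y}{y-J^\top a_k}$. Thus $g(x_k)\le\delta$ at an index independent of $N$, once $\bar\eta$ is small. This proves (i).

\emph{Step 4 (trapping for $\kappa<q/(1-q)$).}
Now $\kappa<9q/8$ and $\beta>7/8$. Put
\[
\Phi=(\xi+\mu_1\tau)(\xi+\mu_2\tau)=\xi^2+(\kappa-2q)\tau\xi+q\beta\tau^2 .
\]
This form is positive definite, and $\Phi\ge(q\beta-q^2)\tau^2\ge\frac34q\tau^2$. The linear map of Step~1 multiplies $\Phi$ by $(1+\kappa)(1-q)<1$. Let $\tau_0<q/2$ and $\tau_*=\max\{\tau_0,0.45q\}$, and define
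\[
\Omega_1=\{w\le0,\ \Phi\le\kappa^2q^2\},\qquad\Omega_2=\{w=0,\ 0\le\tau\le\tau_*\}.
\]
On $\Omega_1$ we have $|\tau|\le2\kappa\sqrt{q/3}<0.45q$.

The union is forward invariant for small $\sup|\varphi|$. Indeed, a point of $\Omega_1$ with $\omega\le0$ stays in $\Omega_1$ by strict contraction. Every other point of the union has $0\le\omega\le\tau\le\tau_*$. By \eqref{eq:inside}, its image has $w^+=0$ and $-\kappa q\le\tau^+\le\tau_*$. If $\tau^+\ge0$, the image lies in $\Omega_2$. Otherwise $\xi^+=-\kappa q/2$ gives $\Phi^+\le\kappa^2q^2(\frac14+2q)$, so it lies in $\Omega_1$.

Therefore $|\tau_k|<q/2$ for all $k$, and $J^\top a_k\ne y$ for all $k$. The event $\tau_0<q/2$ has probability $q/2$, which proves (ii).
\end{proof}

\section{Conclusion and outlook}

With many signs and few degrees of freedom, RRR has a flow limit at $\beta=1$ as well as at $\beta=0$. Rapid sign changes replace the discrete constraint by its convex hull, and the remaining push toward the vertices has strength $1-\beta$. This has two effects as $\beta\uparrow1$. Solution times grow like $1/(1-\beta)$, and fractional local minima of the gap become permanent traps, including ones that smaller steps escape.

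\paragraph{Outlook.}
Theorem~\ref{thm:main} does not cover the window $|1-\beta|=O(N^{-1/2})$, where our bound on the error is no smaller than the force. The proof that windows are preserved uses the product structure of a box, and we do not know the analogue for one-hot or other finite constraints. It also remains open whether the transition in Theorem~\ref{thm:cat} occurs at a single value of $\beta$, and what survives when $\dim B$ is proportional to the number of signs.

\end{document}
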